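Claude

*Autonomous unpublished manuscript*

Article

# Unconditional Optimization of Marginal Density Estimates from Euler–Maruyama and Rosenbrock-Type Samples with One Step Size

**Abstract:** A marginal density of the solution to a stochastic differential equation (SDE) is estimated in $L_2$ on an interval from $N$ independent numerical values of that component, all computed with one step size $h$. The coefficients and their derivatives up to order $k\ge4$ are bounded, the density is bounded and has $r$ bounded derivatives on the interval, and no nondegeneracy is assumed. For arbitrary initial distributions in dimension at least three, the least worst-case error over all estimates has the exact order $N^{-r/(2r+1)}+h^{r/(r+2)}$ for the Euler–Maruyama method. For the Rosenbrock-type method with scalar noise, the second term is $h^{r/(r+1)}$. A smoothed Legendre projection estimate attains both orders, whereas the usual one is polynomially more expensive with the Euler–Maruyama method. For a nonrandom initial value, the optimal cost exponents stay the same when the dimension is at least five and exceeds $k/(r+1)+2$. They become smaller when it is below $k/(r+1)-1$.

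**Keywords:** stochastic differential equations; marginal probability density; Legendre polynomials; discretization bias; minimax lower bound

**MSC:** 65C30; 62G07; 62C20

## 1. Introduction

In statistical modeling of a stochastic system, one often needs the probability density of a single component. This density can be smooth even when the whole state vector has no density. It is therefore natural to ask what accuracy its smoothness alone guarantees.

Consider the Itô SDE

$$dX(t)=G(t,X(t))dt+\sigma(t,X(t))dW(t),\quad t\in[0,1];\quad X(0)=X_0,\tag{1}$$

where $X$ has dimension $n_X$, and $W$ is an $n_w$-dimensional Wiener process independent of $X_0$. Let $x$ be the first component of $X(1)$. Its density $p$ is sought on $[0,1]$.

Following Chentsov [2], Averina [1] estimates the Legendre coefficients of $p$ up to degree $m$ from $N$ numerical paths. For $p\in C^r$ and a method of weak order $q$, she bounds the squared error by

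$$C_1m/N+C_2h^{2q}m+C_3m^{1-2r}.\tag{2}$$

She then chooses $N,h,m$ to reach accuracy $\gamma$ at the least cost $N/h$. Such an optimization is conditional, because it concerns an upper bound. The middle term also treats the weak error constant as independent of the degree of the polynomial.

Under Hörmander-type conditions, the first weak order of the Euler–Maruyama method does extend to densities and to total variation [3–5]. Without such conditions, there are weak error bounds for smooth test functions [6] and bounds for discontinuous ones derived from the strong error [7]. Giles, Nagapetyan and Ritter [8] obtain upper bounds for smoothed density estimates from assumed weak and strong rates. On the negative side, Davie's example, presented in [9] (Example 1.7), has Wasserstein error of order $\sqrt h$ for the whole state vector. The lower bounds in [10] concern quadrature for marginal distributions. We know of no earlier determination of the best accuracy obtainable from the numerical sample when only the marginal density is known to be smooth.

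This article determines that accuracy for the two methods used in [1], with scalar noise for the Rosenbrock-type method. Table 1 lists the resulting costs.

**Table 1.** Exponent $\beta$ in the cost $\gamma^{-\beta}$. The last two rows are worst-case exponents on the class $\mathcal F$ of Definition 1 with $n_X\ge3$.

| | Euler–Maruyama | Rosenbrock-type, $n_w=1$ |
|---|---|---|
| From (2), with $q=1$ and $q=2$ as in [1] | $6r/(2r-1)$ | $5r/(2r-1)$ |
| Legendre estimate (Theorem 3) | $4+3/r$ | $3+2/r$ |
| Best of all estimates (Theorem 2) | $3+3/r$ | $3+2/r$ |

Thus, for $r\ge2$, no processing of the sample attains the costs derived from (2) on this class. Theorem 4 shows that the obstruction persists when $X_0=0$. As in [1], only one step size is used. Multilevel and extrapolation methods are not covered by our lower bounds.

## 2. Numerical Methods and the Problem of Unconditional Optimization

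Let $h=1/K$ and $t_n=nh$, and put $\sqrt h\,\xi_n=W(t_{n+1})-W(t_n)$. The Euler–Maruyama method is

$$X_{n+1}=X_n+hG+\sqrt h\,\sigma\xi_n.\tag{3}$$

For $n_w=1$, the generalized Rosenbrock-type method from [1] is

$$X_{n+1}=X_n+\Big(I-\frac h2g'\Big)^{-1}\Big(hg+\sqrt h\,\sigma\xi_n+\frac h2\sigma'\sigma\xi_n^2\Big).\tag{4}$$

The coefficients are evaluated at $(t_n,X_n)$, a prime denotes the Jacobian in $X$, and $g=G-\sigma'\sigma/2$ is the Stratonovich drift. We write $x_K$ for the first component of $X_K$ and set

$$\nu=2\ \text{ for the method (3)},\qquad \nu=1\ \text{ for the method (4)}.$$

The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For random variables, $\|\zeta\|_s=(\mathbb E|\zeta|^s)^{1/s}$.

**Definition 1.** Fix integers $r\ge1$, $k\ge4$, $n_X$, $n_w$ and a number $L$. The class $\mathcal F$ consists of the problems (1), with any initial distribution, such that:

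- the derivatives of $G$ and $\sigma$ in $(t,X)$ of orders $0,\dots,k$ are continuous and bounded by $L$;
- $p\le L$ on $\mathbb R$, and $\|p\|_{C^r[0,1]}\le L$.

The subclass with $X_0=0$ is denoted by $\mathcal F_0$.

**Definition 2.** An estimate $\hat p$ is any measurable, possibly randomized, $L_2[0,1]$-valued function of $N$ independent copies of $x_K$. It may depend on $N$, $h$, the method and the class. Its cost is $N/h$, and

$$R(\mathcal F;N,h)=\inf_{\hat p}\sup_{\mathcal F}\mathbb E\|p-\hat p\|.$$

Throughout, $L$ is sufficiently large in terms of $k,r,n_X$, and $h$ and $\gamma$ are sufficiently small. Positive constants $c,C$ may depend on the class, but not on its member or on $N,h,m,\gamma$.

For $e=x_K-x$ and every $s<\infty$, we have

$$\|e\|_s\le C_sh^{1/\nu}.\tag{5}$$

For (3), this is classical and also holds for the continuous interpolation of the method, uniformly in time [11]. A step of (4) differs from a Milstein step by $\frac12h^{3/2}g'\sigma\xi_n+O(h^2(1+\xi_n^2))$. Its local error therefore has mean $O(h^2)$ and $L_s$ norm $O(h^{3/2})$. By the fundamental convergence theorem [12], these local orders give global order one in $L_s$.

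## 3. Two Projection Expansions of the Marginal Density

Let $\psi_i$ be the orthonormal Legendre polynomials on $[0,1]$, extended by zero, and let $a_i=(p,\psi_i)$. Denote by $\pi_m$ the orthogonal projection onto polynomials of degree at most $m$, where $m\ge2$. Jackson's theorem gives $\|p-\pi_mp\|\le Cm^{-r}$.

**Algorithm A** (the estimate from [1]).

1. Simulate independent values $x_K^{(1)},\dots,x_K^{(N)}$.
2. Calculate $\bar a_i=N^{-1}\sum_j\psi_i(x_K^{(j)})$ for $i=0,\dots,m$.
3. Return $\bar p_m=\sum_{i\le m}\bar a_i\psi_i$.

We estimate $a_0$ together with the other coefficients, since $[0,1]$ need not carry all the mass. Remark 2 treats the other conventions in [1].

For the second algorithm, fix $\mathcal K\in C_c^\infty(0,1)$ with unit integral and vanishing moments of orders $1,\dots,r-1$. Put $\mathcal K_m(z,y)=m\mathcal K(\pm m(y-z))$, with the plus sign for $z\le1/2$ and the minus sign otherwise. For $u\in L_2[0,1]$, define

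$$\tilde u(y)=\int_0^1u(z)\mathcal K_m(z,y)\,dz.$$

**Algorithm B.**

1. Simulate the same sample.
2. Calculate $\tilde a_i=N^{-1}\sum_j\tilde\psi_i(x_K^{(j)})$ for $i=0,\dots,m$.
3. Return $\tilde p_m=\sum_{i\le m}\tilde a_i\psi_i$.

Let $\|u\|\le1$. Each $\mathcal K_m(z,\cdot)$ is supported in $[0,1]$. Taylor's formula for $p$ and Bessel's inequality therefore give

$$|\mathbb E\tilde u(x)-(p,u)|\le Cm^{-r},\qquad \sum_i\tilde\psi_i(y)^2\le Cm,\qquad|\tilde u(y)|\le C\sqrt m.\tag{6}$$

Next, $|\tilde u^{(j)}(y)|^2\le Cm^{2j+1}\int_{|z-y|\le1/m}u^2dz$ for $j\le2$. Set $u^*(y)^2=m\int_0^1 u(z)^2(1+m|z-y|)^{-2}dz$. For $0\le\theta\le1$ and any random variable $e$, it follows that

$$|\tilde u^{(j)}(x+\theta e)|\le Cm^j(1+m|e|)\,u^*(x),\qquad \mathbb Eu^*(x)^2\le2L.\tag{7}$$

In particular,

$$|\mathbb E\tilde u(x+e)-\mathbb E\tilde u(x)|\le Cm\|e\|_4\,(1+m\|e\|_4).\tag{8}$$

## 4. The Error Analysis

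The first lemma shows that two derivatives of the test function suffice for the first weak order of (3). It uses the duality technique of [6] and the usual linearization of the error [13], with a single integration by parts.

**Lemma 1.** *For the method (3) and $f\in C_b^2(\mathbb R)$,*

$$|\mathbb E[f'(x)e]|\le Ch\big(\|f'(x)\|_2+\|f''(x)\|_2\big).$$

**Proof.** In this proof, $O(h)$ refers to every $L_s$ norm. Let $\mathcal M$ be the algebra of adapted processes $\mu$ such that $\|\mu(t)\|_s\le C_s$ and $\|\mu(t)-\mu(t')\|_s\le C_s|t-t'|^{1/2}$ for all $s$. Put $w_l(t)=W_l(t)-W_l(t_n)$ on $[t_n,t_{n+1})$. Then

$$\int_0^1\mu(t)w_l(t)\,dt=O(h),\qquad\mu\in\mathcal M.\tag{9}$$

Indeed, replacing $\mu(t)$ by $\mu(t_n)$ costs $O(h)$. What remains is a sum of $K$ martingale differences of size $h^{3/2}$.

Let $\sigma_j$ be the columns of $\sigma$. Let $\mathbf e(t)$ be the continuous Euler interpolation minus $X(t)$. Since $|\mathbf e(t)|^2=O(h)$, Taylor's formula gives

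$$d\mathbf e=(G'\mathbf e+\rho_0)dt+\sum_j(\sigma_j'\mathbf e+\rho_j)dW_j,$$

$$\rho_0=-\sum_lG'\sigma_lw_l+O(h),\qquad\rho_j=-\sum_l\sigma_j'\sigma_lw_l+O(h),$$

with the coefficients evaluated at $(t,X(t))$. Let $J(t)=\partial X(t)/\partial X_0$. The entries of $J$, $J^{-1}$ and $\partial J/\partial X_0$ belong to $\mathcal M$. By variation of constants,

$$\mathbf e(1)=J(1)\int_0^1J^{-1}\Big[\Big(\rho_0-\sum_j\sigma_j'\rho_j\Big)dt+\sum_j\rho_jdW_j\Big].$$

The $dt$ integral is $O(h)$ by (9). Hence, up to $O(h)$, the error $e$ is a finite sum of terms $J_{1i}(1)\int_0^1\mu w_l\,dW_j$ with $\mu\in\mathcal M$. The duality between the Itô integral and the Malliavin derivative [14] (Section 1.3) gives

$$\mathbb E\Big[f'(x)J_{1i}(1)\int_0^1\mu w_l\,dW_j\Big]=\mathbb E\int_0^1\big[f''(x)J_{1i}(1)D_t^jx+f'(x)D_t^jJ_{1i}(1)\big]\mu w_l\,dt.$$

Now $D_t^jX(1)=J(1)J(t)^{-1}\sigma_j(t,X(t))$, and $D_t^jJ(1)$ is the derivative of this expression in $X_0$. The entries of both are finite sums of products $\zeta\mu_1(t)$, where $\mu_1\in\mathcal M$, and $\zeta$ does not depend on $t$ and has bounded moments of all orders. Take $\zeta$ outside the time integral, apply (9) to $\mu_1\mu$, and use the Cauchy–Schwarz inequality. $\square$

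**Theorem 1.** *The following bounds hold on $\mathcal F$. If $hm^\nu\le1$, then*

$$\mathbb E\|p-\tilde p_m\|\le C\big(\sqrt{m/N}+hm^\nu+m^{-r}\big).\tag{10}$$

*If $\alpha>0$ and $mh^{1/\nu-\alpha}\le1$, then*

$$\mathbb E\|p-\bar p_m\|\le C_\alpha\big(\sqrt{m/N}+mh^{1/\nu-\alpha}+m^{-r}\big).\tag{11}$$

**Proof.** By (6) and Jackson's theorem, (10) follows if $|\mathbb E\tilde u(x_K)-\mathbb E\tilde u(x)|\le Chm^\nu$ whenever $\|u\|\le1$. For $\nu=1$, this follows from (5) and (8). For $\nu=2$, write

$$\tilde u(x_K)-\tilde u(x)=\tilde u'(x)e+e^2\int_0^1(1-\theta)\tilde u''(x+\theta e)\,d\theta.$$

Lemma 1, (5) and (7) bound the mean of each term by $Chm^2$.

For (11), we argue as in [7]. Let $u$ have compact support and total variation $\operatorname{var}u$. Integrating its variation over $[x-\delta,x+\delta]$ against $p\le L$ gives

$$\mathbb E|u(x+e)-u(x)|\le\big(2L\delta+\mathbb P(|e|>\delta)\big)\operatorname{var}u.\tag{12}$$

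Take $\delta=h^{1/\nu-\alpha/2}$. By (5), the bracket is at most $C\delta$.

Let $u$ be a polynomial of degree at most $m$ with $\|u\|\le1$, extended by zero. The bound $\psi_i^2\le2i+1$, Markov's inequality and the Legendre differential equation give, on $[0,1]$,

$$|u|\le m+1,\qquad|u'|\le2m^2(m+1),\qquad\int_0^1z(1-z)u'(z)^2dz\le m(m+1).$$

Use the first two bounds within $m^{-2}$ of the endpoints and the third elsewhere. This yields $\operatorname{var}u\le Cm\sqrt{\ln m}$, so $\|\mathbb E\bar p_m-\pi_mp\|\le Cmh^{1/\nu-\alpha}$.

Finally, Bernstein's bound for Legendre polynomials [15] (Theorem 7.3.3) implies

$$\sum_{i\le m}\psi_i(z)^2\le Cm\min\{m,(z(1-z))^{-1/2}\}\,\mathbf 1_{[0,1]}(z).$$

The right side has integral $O(m)$ and variation $O(m^2)$. By (12), the variances of the $\bar a_i$ sum to at most $C(m+m^2\delta)/N\le Cm/N$. $\square$

The next three theorems show how far these bounds can be improved. The examples used in their proofs are constructed in Section 5.

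**Theorem 2.** *Let $n_X\ge3$. Then*

$$R(\mathcal F;N,h)\asymp N^{-\frac r{2r+1}}+h^{\frac r{r+\nu}}.$$

*The least cost of accuracy $\gamma$ on $\mathcal F$ has order $\gamma^{-3-(\nu+1)/r}$. Algorithm B attains it with*

$$N_{opt}\asymp\gamma^{-2-1/r},\qquad h_{opt}\asymp\gamma^{1+\nu/r},\qquad m_{opt}\asymp\gamma^{-1/r}.$$

**Proof.** For the upper bound, take $m\asymp\min\{N^{1/(2r+1)},h^{-1/(r+\nu)}\}$ in (10). The lower bound in $h$ is Example 2. The lower bound in $N$ is the classical one for density estimation [2,16], since an SDE with zero coefficients returns a sample from its initial distribution. It is also recovered at the end of Example 4. Requiring both terms to be $O(\gamma)$ gives the parameters. $\square$

**Theorem 3.** *Let $n_X\ge3$, and let $S$ be the least cost at which Algorithm A has accuracy $\gamma$ on $\mathcal F$. For every $\alpha>0$,*

$$c\gamma^{-\beta}\le S\le C_\alpha\gamma^{-\beta-\alpha},$$

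*where $\beta=4+3/r$ for the method (3), and $\beta=3+2/r$ for the method (4).*

**Proof.** The upper bounds follow from (11). Theorem 2 gives the lower bound for (4), and also $N\ge c\gamma^{-2-1/r}$ for (3).

Take $2(m+1)$ disjoint translates $f_i$ of a zero-mean bump in $[0,1]$, of width $c/m$ and height $cm^{-r}$. With signs $\theta_i$, the densities $p=1+\sum\theta_if_i$ occur in $\mathcal F$. Since $\pi_m$ has rank $m+1$, the average of $\|p-\pi_mp\|^2$ over the signs is at least

$$\sum_i\|f_i-\pi_mf_i\|^2\ge(m+1)\|f_1\|^2\ge cm^{-2r}.$$

Thus $m\ge c\gamma^{-1/r}$. For (3), Example 1 gives $\min\{m\sqrt h,h^{1/4}\}\le C\gamma$. Since $r\ge1$, this forces $h\le C\gamma^{2+2/r}$. $\square$

**Theorem 4.** *For the class $\mathcal F_0$, the following statements hold.*

*(a) If $n_X\ge5$, then*

$$R(\mathcal F_0;N,h)\ge c\big(h|\ln h|^{-k\nu}\big)^{\frac r{r+\nu}}.\tag{13}$$

*With $\nu=1$, this holds for both methods and all $N$. With $\nu=2$, it holds for the method (3) and $N\le h^{-D}$, where $D$ is any fixed number. The constant $c$ and the threshold for $h$ may depend on $D$.*

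*(b) If $n_X>k/(r+1)+2$, then $R(\mathcal F_0;N,h)\ge cN^{-r/(2r+1)}$.*

*(c) Let $\vartheta=(r+1)(n_X+1)/k$. If $h\le\gamma^{1+\nu/r}$ and $N\ge\gamma^{-2-\vartheta/r}|\ln\gamma|^{n_X}$, then $R(\mathcal F_0;N,h)\le C\gamma$.*

*Consequently, under the dimension conditions of (a) and (b), the least cost on $\mathcal F_0$ is $\gamma^{-3-(\nu+1)/r}$ up to a power of $|\ln\gamma|$. If $n_X<k/(r+1)-1$, the cost exponent is strictly smaller.*

**Proof.** Parts (a) and (b) are Examples 3 and 4.

For (c), put $m=\lfloor\gamma^{-1/r}\rfloor$ and $\delta=\gamma^{1+1/r}$. A solution leaves the ball of radius $|\ln\gamma|$ with probability smaller than any power of $\gamma$. Suppose that the coefficients of two problems in $\mathcal F_0$ differ by at most $\delta$ on this ball. Gronwall's inequality shows that their solutions differ by $O(\delta)$ in $L_4$. By (6) and (8), their densities differ by $O(\gamma)$ in $L_2[0,1]$.

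A ball of $C^k$ on an $(n_X+1)$-dimensional unit cube has $\delta$-entropy $O(\delta^{-(n_X+1)/k})$ in the uniform norm [17]. The densities of $\mathcal F_0$ therefore have a $C\gamma$-net $\mathcal N$ with

$$H:=\ln(2|\mathcal N|)\le C\gamma^{-\vartheta/r}|\ln\gamma|^{n_X}\le CN\gamma^2.$$

Let $\hat p$ and $p^*$ be the elements of $\mathcal N$ nearest to $\tilde p_m$ and $p$, respectively. Expand $\|\hat p-\tilde p_m\|^2\le\|p^*-\tilde p_m\|^2$ and use the bias bound in the proof of (10). This gives

$$\|\hat p-p^*\|\le C\gamma+2\max_u|(\tilde p_m-\mathbb E\tilde p_m,u)|,$$

where $u$ runs over the unit directions from $p^*$ to the other elements of $\mathcal N$.

Each $(\tilde p_m,u)$ is an average of $N$ independent copies of $\widetilde{\pi_mu}(x_K)$. These are bounded by $C\sqrt m$. By (5)–(7), their variance is at most $C+Cm\mathbb P(m|e|>1)\le C$. Bernstein's inequality bounds the expected maximum by $C(\sqrt{H/N}+\sqrt m\,H/N)\le C\gamma$, which proves (c).

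It remains to remove the restriction on $N$ from the cost bound for (3). Accuracy $\gamma$ forces $h\le\gamma$, by (13) with $\nu=1$. If $N>h^{-6}$, the cost exceeds $\gamma^{-6}\ge\gamma^{-3-3/r}$. Otherwise, apply (b) and (13) with $\nu=2$ and $D=6$. $\square$

## 5. Examples Giving the Lower Bounds

All the examples are analytical and use one Wiener process. Unused components have zero coefficients.

Fix $\chi\in C_c^\infty(3/4,1)$ with unit integral. Fix also $\chi_1,\chi_2,\chi_3\in C_c^\infty(1/4,1/2)$ with disjoint supports and unit $L_2$ norms. By the Euler–Maclaurin formula, for every $M$,

$$c_h:=h\sum_n\chi(t_n)=1+O(h^M),\qquad h\sum_n\chi_i(t_n)^2=1+O(h^M).\tag{14}$$

**Remark 1.** Suppose that $\sigma$ depends only on $t$, and that at each time the drift depends only on components whose coefficients vanish at that time. Then $g'$ annihilates the increment in (4), so (4) coincides with (3). This holds in every example below that is used for (4).

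We need two processes that return to zero at time one, although their numerical versions do not.

- Let $\Pi_1$ be a smooth nonrandom function that vanishes on $[0,3/4]$, with $\Pi_1(1)=0$ and $\Pi_1'(1)=-2$.
- Let $\Pi_2(t)=\phi(t,Y(t))$, where $\phi(t,y)=\chi(t)\sin y$, $dY=\chi_0(t)dW$ and $Y(0)=0$. Here $\chi_0$ is smooth, vanishes on $[0,1/2]$ and equals one on $[2/3,1]$. Thus $d\Pi_2=(\phi_t+\phi_{yy}/2)dt+\phi_ydW$.

Let $\mathcal E_\nu$ be the value at time one given by (3) for the equation $dx=d\Pi_\nu$, $x(0)=0$.

**Lemma 2.** *We have $\mathcal E_1=h+O(h^2)$. The variable $\mathcal E_2$ is symmetric, $\|\mathcal E_2\|_s\le C_s\sqrt h$ for all $s$, and $\mathbb E\mathcal E_2^2\ge ch$.*

**Proof.** The first claim is the error of a left Riemann sum. Replacing $W$ by $-W$ changes the sign of $\mathcal E_2$. Subtract from $\mathcal E_2$ the sum of the increments of $\phi(t_n,Y_n)$, which is zero. Taylor's formula gives

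$$\mathcal E_2=-\frac h2\sum_n\phi_{yy}(t_n,Y_n)(\xi_n^2-1)+O(h)$$

in every $L_s$, because the terms of size $h^{3/2}$ are martingale differences. The moment bounds follow, and $h^{-1}\mathbb E\mathcal E_2^2\to\frac12\int\chi(t)^2\,\mathbb E\sin^2Y(t)\,dt>0$. $\square$

**Example 1** (a fixed SDE for which the middle term of (2) fails). Let $\Phi$ be the standard normal distribution function. Starting from zero, consider

$$dU=\chi_1dW,\qquad dY=\chi_0dW,\qquad dx=\chi(t)\Phi(U)dt+d\Pi_2.$$

Then $x$ is uniformly distributed on $[0,1]$. We show that, for the method (3),

$$\|\mathbb E\bar p_m-p\|\ge c\min\{m\sqrt h,\ h^{1/4}\}.\tag{15}$$

The left side is nondecreasing in $m$, so assume $m\le h^{-1/4}$. By (14), $x_K=Z+\mathcal E_2+O(h^M)$ with a uniformly bounded remainder, where $Z$ is uniform and independent of $\mathcal E_2$. By (12), this remainder is negligible. On $[0,1]$, the density of $Z+\mathcal E_2$ is at most $1-\mathbb P(\mathcal E_2>z)$.

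Put $\mu=\lfloor m/2\rfloor+1$ and $P=\mu^{-2}\sum_{i<\mu}\psi_i(0)\psi_i$. Then $P(0)=\max|P|=1$ and $\|P\|=1/\mu$. Markov's inequality gives $P\ge1/2$ on $[0,1/(4\mu^2)]$. The polynomial $u=\mu P^2$ is nonnegative, has degree at most $m$, and satisfies $\|u\|\le1$. Hence

$$(p,u)-\mathbb Eu(Z+\mathcal E_2)\ge\frac\mu4\int_0^{1/(4\mu^2)}\mathbb P(\mathcal E_2>z)\,dz\ge cm\sqrt h.$$

The last step uses $\mathbb P(\mathcal E_2>c\sqrt h)\ge c$, which follows from Lemma 2 and the Paley–Zygmund inequality. This proves (15).

**Remark 2.** Setting $\bar a_0=1$, as in [1], changes the bias in Example 1 by $O(\sqrt h)$ only, so (15) persists for large $m$. One may also leave the polynomials untruncated outside $[0,1]$. For each fixed even $i\ge2$, Taylor's formula then gives

$$\mathbb E\bar a_i=i(i+1)\sqrt{2i+1}\;\mathbb E\mathcal E_2^2+O(h^2).$$

The squared bias is at least $ch^2m^6$ for fixed $m$ and small $h$. This too is incompatible with the middle term of (2).

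To treat all estimates, we let the numerical error act with a strength that oscillates rapidly with the position.

**Lemma 3.** *Let $\nu\in\{1,2\}$, $0<\varepsilon\le1$ and $\tau=\varepsilon^{1+r/\nu}$. Let the pair $(Z,V)$, a standard normal $\eta$ and a variable $\zeta$ be independent. Assume that $|V|\le1$, that $\mathbb E\zeta^4\le C$, and that $\mathbb E\zeta=0$ if $\nu=2$. Denote by $p_\zeta$ the density of $Z+\varepsilon\eta+\tau V\zeta$, and suppose that $\|p_0\|_{C^r(\mathbb R)}\le C$.*

*(a) For $j\le r$, we have $\sup|p_\zeta^{(j)}-p_0^{(j)}|\le C\varepsilon^{r-j}$.*

*(b) Fix $\omega\in C_c^\infty(0,1)$ with $0\le\omega\le1$ and $\omega=1$ on $[1/4,3/4]$. Let $\zeta'$ satisfy the same assumptions as $\zeta$, and suppose that*

$$|\mathbb E\zeta^\nu-\mathbb E\zeta'^\nu|\ge c,\qquad\big|\mathbb E[V^\nu\omega(Z)e^{\mathrm iZ/\varepsilon}]\big|\ge c.\tag{16}$$

*Then $\|p_\zeta-p_{\zeta'}\|\ge c'\varepsilon^r$ for small $\varepsilon$.*

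**Proof.** (a) We have $p_\zeta^{(j)}(z)=\mathbb E\varphi_\varepsilon^{(j)}(z-Z-\tau V\zeta)$, where $\varphi_\varepsilon$ is the density of $\varepsilon\eta$. Expand in $\tau V\zeta$ with a remainder of order $\nu$. For $\nu=2$, the linear term has mean zero. The remainder is at most

$$C\tau^\nu\varepsilon^{-j-\nu-1}|\zeta|^\nu(1+|\zeta|)^2(1+|z-Z|/\varepsilon)^{-2}.$$

Since $p_0$ is bounded, $Z$ falls in any interval of length $\varepsilon$ with probability at most $C\varepsilon$. The last factor therefore has mean $O(\varepsilon)$. It remains to use $(\tau/\varepsilon)^\nu=\varepsilon^r$.

(b) Put $f(z)=\omega(z)e^{\mathrm iz/\varepsilon}$. Taylor's formula gives

$$\int f(p_\zeta-p_{\zeta'})\,dz=\frac{\tau^\nu}{\nu!}(\mathbb E\zeta^\nu-\mathbb E\zeta'^\nu)\,\mathbb E[V^\nu f^{(\nu)}(Z+\varepsilon\eta)]+O\big((\tau/\varepsilon)^{\nu+1}\big).$$

The last mean equals $(\mathrm i/\varepsilon)^\nu\big(e^{-1/2}\mathbb E[V^\nu f(Z)]+O(\varepsilon)\big)$. Since $\|f\|\le1$, the claim follows from (16). $\square$

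We use Le Cam's two-point bound [16]. If the laws of the whole sample for two problems are at total variation distance at most $1/2$, every estimate has mean error at least $\|p-p'\|/4$ on one of them.

Put $v(y)=(1+\cos y)/2$. For both $\nu=1$ and $\nu=2$, the mean of $v(y)^\nu e^{\mathrm iy}$ over a period is $1/4$.

**Example 2** (two problems with the same numerical distribution). Let $\varepsilon=h^{1/(r+\nu)}$, so that $\tau=h^{1/\nu}$. Let $Z$ be standard normal and $V=v(Z/\varepsilon)$. Consider

$$dy=0,\qquad dx=v(y)\,d\Pi_\nu,\qquad y(0)=Z/\varepsilon,\qquad x(0)=Z+\varepsilon\eta.$$

Together with $Y$, this system has at most three components. Its exact marginal density is $p_0$, whereas $x_K$ has density $p_\zeta$ with $\zeta=\mathcal E_\nu/\tau$.

The second problem has zero coefficients and initial marginal density $p_\zeta$. Both problems lie in $\mathcal F$ by Lemmas 2 and 3(a), and their samples have the same law. Condition (16) holds with $\zeta'=0$, since its second mean tends to $\mathbb E\omega(Z)/4$. Therefore $R(\mathcal F;N,h)\ge ch^{r/(r+\nu)}$ for every $N$.

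In Example 2, the oscillation comes from the initial distribution. When $X_0=0$, the equation must create it with bounded derivatives. The next construction is modeled on Whitney's counterexample in the theory of critical values [18]. It takes each new digit from a new time interval, so no additional dimensions are needed to generate the digits.

**Lemma 4.** *Let $d\ge1$, let $b$ be a positive multiple of $d$, and put $\Delta=2^{-b-5}$. There is an SDE for $(x,Y^*,y_1,\dots,y_d)$, started from zero, whose smooth coefficients vanish for $t\ge1/4$ and are bounded in $C^k$ uniformly in $b$. The values $A=x(1/4)$ and $y=y(1/4)$ have the following properties.*

*(a) $A\in[1/4,3/4]$. For an independent standard normal $\eta$, the density of $A+b\Delta\eta$ is bounded in $C^r(\mathbb R)$ uniformly in $b$.*

*(b) $A=\Lambda(y)$ for a nonrandom affine function $\Lambda$. With probability at least $0.9$, we have $A\in\Delta\mathbb Z$ and $y\in\delta\mathbb Z^d$, where $\delta=b^{-C_0}2^{-b/d-5}$ and $C_0=C_0(k)$.*

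*The components $y_i$ do not affect the others and may be omitted.*

**Proof.** Choose consecutive disjoint intervals $I_1,I_1',I_2,I_2',\dots$ in $(0,1/4)$, where $I_j$ and $I_j'$ have length $cj^{-2}$. Rescale one fixed bump to obtain $\beta_j$ on $I_j$ with height $j^{-2k}$, and $\alpha_j$ on $I_j'$ with unit integral. Let $dY^*=\sum_{j\le b^3}\beta_j(t)dW$. This process is constant on $I_j'$, with value $Y_j^*$. Put $\theta_j=jY_j^*/\|\beta_j\|$ modulo one.

Given $Y_1^*,\dots,Y_{j-1}^*$, the variable $jY_j^*/\|\beta_j\|$ is normal with variance $j^2$. Its Fourier series shows that the conditional density of $\theta_j$ differs from one by at most $e^{-j^2}$.

Choose smooth 1-periodic functions $s_j$ with values in $[0,1]$ and $\|s_j\|_{C^k}\le Cj^{2k}$. Let $s_j$ equal zero on one interval of length $1/2-j^{-2}/100$ and one on another such interval. Put $l(j)=\lceil j^{1/3}\rceil$ and

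$$dx=\Big[\tfrac14\alpha_1(t)+\sum_{j\le b^3}2^{-l(j)-5}\alpha_j(t)\,s_j\big(jY^*/\|\beta_j\|\big)\Big]dt.$$

The terms of the sum have disjoint time supports and $C^k$ norms at most $Cj^{C_1}2^{-l(j)}$, where $C_1=C_1(k)$. These norms are bounded. Moreover,

$$A=\tfrac14+\sum_{j\le b^3}2^{-l(j)-5}s_j(\theta_j)\in[1/4,3/4],$$

since $\sum_{j\ge1}2^{-l(j)}=13$. All the $s_j(\theta_j)$ belong to $\{0,1\}$ outside an event of probability at most $2\sum_jj^{-2}/50<0.1$.

Let $A_i$ be the part of the sum with $(i-1)b/d<l(j)\le ib/d$. Give $y_i$ the corresponding terms of the drift, multiplied by $b^{-3C_1}2^{(i-1)b/d}$. These coefficients are bounded in $C^k$, and $y_i=b^{-3C_1}2^{(i-1)b/d}A_i$. This proves (b) with $C_0=3C_1$.

For (a), let $2^6\le|\lambda|\le1/\Delta$, and choose $l\le b$ with $u=|\lambda|2^{-l-5}\in(1/2,1]$. Replace all $\theta_j$ with $l(j)\ge l$ by independent uniform variables. This changes the joint law by at most $\sum_{j\ge l}e^{-j^2}\le Ce^{-l^2}$ in total variation. For a uniform $\theta$,

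$$|\mathbb Ee^{\mathrm ius_j(\theta)}|\le0.98\cos(1/4)+0.02<0.98.$$

At least $l^2$ indices satisfy $l(j)=l$. Hence

$$|\mathbb Ee^{\mathrm i\lambda A}|\le0.98^{l^2}+Ce^{-l^2}\le C|\lambda|^{-r-2}.$$

For $|\lambda|>1/\Delta$, the Gaussian factor $e^{-(b\Delta\lambda)^2/2}$ is at most $C|\lambda|^{-r-2}$, uniformly in $b$. Fourier inversion proves (a). $\square$

**Example 3** (the step size bound for $X_0=0$). Let $\nu\in\{1,2\}$, $\varepsilon=\Delta/(2\pi)$ and $\tau=\varepsilon^{1+r/\nu}$. Choose the least $b$ with $\tau b^k\le h^{1/\nu}$. Then $b\asymp|\ln h|$, and $\varepsilon^r$ has the order of the right side of (13).

On $[0,1/4]$, use Lemma 4 without the components $y_i$. On $[1/4,1/2]$, let

$$dU=\chi_1dW,\qquad dU'=\chi_2dW,\qquad dx=(b\Delta\chi_1+\varepsilon\chi_3)dW.$$

At time $1/2$, the first component is $Z+\varepsilon\eta$, where $Z=A+b\Delta U$. Its density is bounded in $C^r$ by Lemma 4(a). Put $V=v(2\pi bU)$. As $b\to\infty$,

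$$\mathbb E[V^\nu\omega(Z)e^{\mathrm iZ/\varepsilon}]=\tfrac14\mathbb Ee^{2\pi\mathrm iA/\Delta}+o(1),$$

and $|\mathbb Ee^{2\pi\mathrm iA/\Delta}|\ge0.8$. Thus the second condition in (16) holds. We continue the equation on $[1/2,1]$ in two ways. The choice of $b$ keeps the coefficients bounded in $C^k$, and there are at most five components.

*The case $\nu=1$.* Take

$$dx=\tau h^{-1}V\,d\Pi_1\qquad\text{or}\qquad dx=\tau V\zeta'\chi(t)dt,\quad\zeta'=\mathcal E_1/(hc_h).$$

The two values of $x_K$ coincide under either method. The exact densities are $p_0$ and $p_{\zeta'}$, where $\zeta'\to1$. Lemma 3 places both problems in $\mathcal F_0$ and gives (13) for all $N$.

*The case $\nu=2$.* Put $\zeta=\sin U'$ and fix an integer $Q\ge\max\{2,6D\}$. On polynomials $F$ of degree less than $Q$, consider the map $F\mapsto(\mathbb EF(\zeta)^j)_{j=1}^Q$. Its derivative at $F(z)=z$ is

$$P\mapsto\big(j\,\mathbb E[\zeta^{j-1}P(\zeta)]\big)_{j=1}^Q,$$

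which is invertible because $\zeta$ has infinite support. Let $\kappa>0$ be a small constant. By Lemma 2 and the inverse function theorem, there is $F$ such that $\zeta'=F(\zeta)$ has the same first $Q$ moments as $\zeta+\kappa h^{-1/2}\mathcal E_2$, with independent summands. We may take $\kappa$ so small that $\|F(z)-z\|_{C^k[-1,1]}\le1$. Now take

$$dx=\tau V\big[\zeta\chi(t)dt+\kappa h^{-1/2}d\Pi_2\big]\qquad\text{or}\qquad dx=\tau V\zeta'\chi(t)dt.$$

The exact densities are $p_\zeta$ and $p_{\zeta'}$. Both variables are centered, and their second moments differ by $\kappa^2\mathbb E\mathcal E_2^2/h\ge c$. By Lemma 3, both problems lie in $\mathcal F_0$, and $\|p_\zeta-p_{\zeta'}\|\ge c\varepsilon^r$.

Under (3), the roles of $\zeta$ and $\zeta'$ are taken by

$$c_h\sin U_K'+\kappa h^{-1/2}\mathcal E_2\qquad\text{and}\qquad c_hF(\sin U_K').$$

By (14), their first $Q$ moments differ by $O(h^M)$ for every $M$. They are independent of the numerical versions of $Z$, $V$ and $\eta$, which use other time steps. Condition on the numerical $Z$ and $V$, and expand the Gaussian density of the numerical $\varepsilon\eta$ to order $Q$ in $L_1(\mathbb R)$. The total variation distance between the two laws of $x_K$ is at most

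$$C(\tau/\varepsilon)^{Q+1}+O(h^M)\le Ch^{(Q+1)/6},$$

because $\tau/\varepsilon\le h^{r/(2r+4)}\le h^{1/6}$. For $N\le h^{-D}$, the distance between the laws of the whole samples tends to zero. The two-point bound gives (13).

**Example 4** (the sample size bound for $X_0=0$). Use Lemma 4 with $d=n_X-2>k/(r+1)$. Put $\varepsilon=b\Delta$ and $\tau=\varepsilon^{r+1}$. Cover $[1/4,3/4]$ by disjoint intervals $B_i$ of length $\varepsilon$ that meet it, with centers $z_i$.

Fix a smooth function $\varrho$, supported in $(-1/2,1/2)^d$, with $0\le\varrho\le1=\varrho(0)$. Set

$$V_i(y)=\sum_{a\in\delta\mathbb Z^d:\ \Lambda(a)\in B_i}\varrho\big((y-a)/\delta\big).$$

Then $\sum_iV_i\le1$. On the event in Lemma 4(b), $V_i(y)=\mathbf 1_{B_i}(A)$. For signs $\theta=(\theta_i)$, continue the equation after time $1/4$ by

$$dx=\varepsilon\chi_1dW+\tau\chi(t)\sum_i\theta_iV_i(y)\,dt.$$

The drift has $C^k$ norm at most $C\tau\delta^{-k}$, which is bounded because $d(r+1)>k$. Let $p_\theta$ be the marginal density, and let $p_0$ correspond to omitting this drift. Lemma 3(a), with $\nu=1$ and $\zeta=1$, shows that these problems lie in $\mathcal F_0$ and that $\|p_\theta-p_0\|\le C\varepsilon^r$. Projecting onto this ball cannot increase the error, so we may assume that $\|\hat p-p_0\|\le C\varepsilon^r$.

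We use a dual form of Assouad's argument [16]. Fix $f\in C_c^\infty(\mathbb R)$ with $|f'|\le1$ and $f'=1$ on $[-3,3]$. Then $\mathbb Ef'(u+\eta)\ge0.9$ for $|u|\le1$. Put $f_i(z)=f((z-z_i)/\varepsilon)$ and $f_\theta=\sum\theta_if_i$. For small $\varepsilon$, the supports lie in $[0,1]$ and overlap boundedly. Thus $\|\sum c_if_i\|^2\le C\varepsilon\sum c_i^2$, and $\|f_\theta\|\le C$.

Let the signs be independent and uniform. Taylor's formula and averaging over $\theta$ give

$$\mathbb E(p_\theta-p_0,f_\theta)=\tau\sum_i\mathbb E[V_i(y)f_i'(A+\varepsilon\eta)]+O(\varepsilon^{2r})\ge(0.9^2-0.1)\varepsilon^r-C\varepsilon^{2r}\ge\frac{\varepsilon^r}2.\tag{17}$$

Condition on the numerical steps with $t_n<1/4$. Then $x_K$ is normal with variance at least $\varepsilon^2/2$, and the signs move its mean by at most $2\tau$. By convexity, the Kullback–Leibler divergence of its law from the law without the last drift is at most $C\varepsilon^{2r}$. The mutual information between $\theta$ and the sample is therefore at most $CN\varepsilon^{2r}$.

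Let $\bar\theta_i$ be the posterior mean of $\theta_i$. Pinsker's inequality and independence of the signs give $\sum_i\mathbb E\bar\theta_i^2\le CN\varepsilon^{2r}$. Consequently,

$$\mathbb E(\hat p-p_0,f_\theta)=\mathbb E\Big(\hat p-p_0,\sum_i\bar\theta_if_i\Big)\le C\varepsilon^r\sqrt{N\varepsilon^{2r+1}}.\tag{18}$$

Choose the least sufficiently large multiple $b$ of $d$ for which the right side is at most $\varepsilon^r/4$. Then $\varepsilon\asymp N^{-1/(2r+1)}$. Subtracting (18) from (17) gives $\mathbb E\|p_\theta-\hat p\|\ge c\varepsilon^r$, which is Theorem 4(b).

For $\mathcal F$, no condition on the dimension is needed. Take $A$ with a fixed smooth density supported in $[1/4,3/4]$, put $V_i=\mathbf 1_{B_i}(A)$, and use $p_\theta$ as the initial density of an SDE with zero coefficients.

## 6. Conclusions

On the class $\mathcal F$ with $n_X\ge3$, the optimization problem of [1] has been solved over all estimates based on one step size. The optimal sample size is the classical $\gamma^{-2-1/r}$. The optimal step size has order $\gamma^{1+2/r}$ for the Euler–Maruyama method and $\gamma^{1+1/r}$ for the Rosenbrock-type method with scalar noise. The usual Legendre estimate has the optimal cost exponent with the second method. With the first, its exponent is larger by one, and smoothing the polynomials removes this loss.

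For a nonrandom initial value in dimension at least five, no finite smoothness of the coefficients improves the step size exponent at polynomial cost. Smoothness reduces the sample size exponent when $n_X<k/(r+1)-1$ and does not when $n_X>k/(r+1)+2$. We have not settled the dimensions between these values, the logarithmic factor in (13), or the method (4) with several Wiener processes.
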